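# FORWARD VARIABLE SELECTION AT THE INFORMATION-THEORETIC LIMIT IN ULTRA-HIGH DIMENSIONAL GENERALIZED VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the sample size, including its leading constant, at which forward selection begins to work in ultra-high dimensional generalized varying coefficient models with independent normal covariates and individually small effects. We compare it with the sample size below which no method works. For constant coefficients the two can differ by an arbitrarily large factor, and this gap is believed to be computationally unavoidable. We prove that variation of the coefficients can remove it. If the effects occupy short, randomly placed ranges of the index variable, forward selection attains the information-theoretic limit exactly. This holds for arbitrary effect shapes and for all the usual exponential families, although the number of simultaneously active covariates tends to infinity. For a periodic index and effects of equal size we give the exact threshold, in which the computational difficulty enters only through its smallest value along the index. One forward step costs $O(np)$ operations and requires no knowledge of the exponential family or the coefficient functions.

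*Key words and phrases:* computational gap, forward procedure, screening consistency, sharp threshold, spatial coupling, varying coefficient model.

## 1. Introduction

Let $(Y_i,\boldsymbol X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,\boldsymbol X,Z)$, where $Y$ is a response, $\boldsymbol X\in R^p$ is a covariate vector and $Z\in[0,1]$ is an index variable. In a sparse generalized varying coefficient model (GVCM), the conditional density of $Y$ with respect to a measure $\nu$ is

$$f(y|\eta)=\exp\{y\eta-b(\eta)+c(y)\},\qquad \eta=g_0(Z)+\sum_{j\in\mathcal M}g_j(Z)X_j. \tag{1.1}$$

The functions $g_j$ and the set $\mathcal M$ of relevant covariates are unknown, and $s=|\mathcal M|$ is far smaller than $p$. A screening procedure should return a short list containing $\mathcal M$.

Marginal screening (Fan and Lv (2008), Fan, Ma and Dai (2014)) ranks the covariates once. Forward selection (Wang (2009), Ing and Lai (2011)) ranks them again after each inclusion. It was extended to varying coefficients by Cheng, Honda and Zhang (2016) and to generalized linear models by Zheng, Hong and Li (2020). Honda and Lin (2020) treated (1.1). They proved screening consistency of an ML-type and a sequentially conditional procedure, provided that some omitted covariate always carries enough conditional signal. Recently, Zhu (2026) studied screening at a single time point and gave a lower bound for lists of prescribed size.

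These results concern orders of magnitude and leave two questions open. How many observations does forward selection really need? How much is lost by taking one covariate at a time?

For constant coefficients the loss can be large. Take the linear model with independent standard normal covariates and errors, $s=p^{o(1)}$ coefficients equal to $\beta/\sqrt s$, and $s\to\infty$. The information-theoretic and forward thresholds are

$$n=\frac{2s\log p}{\log(1+\beta^2)}\qquad\text{and}\qquad n=2(1+\beta^{-2})\,s\log p. \tag{1.2}$$

For the first, see Scarlett and Cevher (2017) and Reeves, Xu and Zadik (2021). The second is a special case of Theorems 1 and 2 below. Gamarnik and Zadik (2022) and Bandeira et al. (2022) give evidence that a gap of this kind is intrinsic to fast algorithms.

One might expect unknown coefficient functions to make matters worse. We show that they can close the gap.

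Theorems 1 and 2 give the exact threshold for the whole class of forward procedures in (1.1), a procedure attaining it, and a lower bound for all methods. Our main result, Theorem 3, states that the two bounds coincide asymptotically when the effects have short ranges and random onsets. Examples are genes that act at particular ages and predictors that matter for limited periods; see Kong, Bondell and Wu (2015) for coefficient functions with restricted domains. Theorem 4 shows that short ranges are not needed to remove the unbounded factor in (1.2). In the normal model, effects covering a fraction $w$ of the index range give efficiency at least $1-w$.

The mechanism is as follows. Among the covariates not yet selected, take the one with the earliest onset. At the start of its range no omitted covariate disturbs it, and the disturbance builds up gradually along the range. Its information is therefore an integral of Fisher information over all levels of disturbance. That integral is the mutual information appearing in the lower bound.

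This mechanism is known in communication theory. It underlies diagonal layering (Foschini (1996), Truhachev and Schlegel (2019)) and threshold saturation by spatial coupling (Kudekar, Richardson and Urbanke (2011), Krzakala et al. (2012), Donoho, Javanmard and Montanari (2013), Yedla et al. (2014)). The closest results concern spatially coupled regression codes (Barbier, Dia and Macris (2019), Rush, Hsieh and Venkataramanan (2021)). There an engineer builds the coupling into the design matrix, and the decoder knows the coupling pattern, the coefficient values and the channel. Joseph and Barron (2014) reach capacity instead through a specially chosen decay of the coefficients.

Here the design is the i.i.d. design for which the gap is conjectured. The coupling comes from unknown coefficient functions, whose shapes and relative sizes are not chosen by the statistician. To our knowledge, it has not previously been shown that varying coefficients remove the gap.

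Section 2 contains the procedure and the theorems, and Section 3 evaluates the thresholds. The theorems are proved in Section 4, and Section 5 discusses their scope. The lemmas are proved in the supplementary material that follows the references.

Throughout, $C$ and $c$ are positive constants that may differ between occurrences, and $\epsilon\in(0,1)$ is fixed. We write $\|\cdot\|$ for the Euclidean norm of a vector or the $L_2$ norm of a function, and $\boldsymbol x_j=(X_{1j},\dots,X_{nj})^T$.

## 2. Forward selection procedure

### 2.1 Notation

For $A\subset\mathcal M$, thought of as the set of covariates still omitted, put

$$v_A(z)=\sum_{j\in A}g_j(z)^2,\qquad V(z)=v_{\mathcal M}(z).$$

We use a scalar experiment indexed by $a\in R$ and $0\le v\le V$. Let $N_1,N_2$ be independent standard normal variables, and let

$$m=a+\sqrt{V-v}\,N_1,\qquad \eta=m+\sqrt v\,N_2,\qquad Y\sim f(\cdot|\eta),\qquad e=Y-b'(\eta). \tag{2.1}$$

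The Fisher information in $Y$ about the known part $m$ of the predictor is

$$J(a,V,v)=\mathrm E\big[\{\mathrm E(e|Y,m)\}^2\big].$$

In the normal model $J=1/(1+v)$. Write $J_z(v)=J(g_0(z),V(z),v)$ and define

$$I(A)=\frac12\,\mathrm E\int_0^{v_A(Z)}J_Z(v)\,dv,\qquad \Delta_j(A)=I(A)-I(A\setminus\{j\}).$$

By Lemma 2, $I(A)$ is the conditional mutual information between $Y$ and $\boldsymbol X_A$ given $(\boldsymbol X_{\mathcal M\setminus A},Z)$. Thus $\Delta_j(A)$ is the expected gain in log-likelihood from adding $j$ to $\mathcal M\setminus A$. The two central quantities are

$$\rho_F=\min_{\emptyset\ne A\subset\mathcal M}\ \max_{j\in A}\Delta_j(A),\qquad \rho_I=\min_{\emptyset\ne A\subset\mathcal M}\frac{I(A)}{|A|}. \tag{2.2}$$

Repeatedly removing the best element of $A$ gives $I(A)\ge|A|\rho_F$. Hence $\rho_F\le\rho_I$.

### 2.2 Forward selection procedures

By a *forward procedure* we mean any method of the following form. At each step every remaining covariate $j$ receives a score, and the covariate with the highest score is added. The score is a function of $\boldsymbol x_j$, the responses, the index values and the columns already selected. This function is arbitrary, except that it may not use the labels of the columns. Ties are broken by a priority order drawn at random in advance. Marginal screening and both procedures of Honda and Lin (2020) belong to this class.

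Our procedure rests on Bayes' rule. The likelihood ratio for adding $X_j$ to a model for $Y$ equals the likelihood ratio for adding $Y$ to a model for $X_j$. We estimate the latter by slicing, following Li (1991) and Jiang and Liu (2014). The selected covariates are summarized by a moment estimator of their index, as in Brillinger (1982).

Divide $[0,1]$ into $L$ equal bins $\mathcal Z_l$ with midpoints $z_l$. Let $\widehat\alpha_{jl}$ be the average of $X_{ij}\arctan Y_i$ over bin $l$, and put

$$\widehat U_{iS}=\sum_{j\in S}\widehat\alpha_{jl}X_{ij}\qquad\text{for }Z_i\in\mathcal Z_l.$$

For an integer $H$, cut the real line at the points $k/H$, $|k|\le H^2$. Group the observations according to the bin of $Z_i$, the interval of $Y_i$ and the interval of $\widehat U_{iS}$. This gives at most $D=L(2H^2+2)^2$ cells.

Let $\Pi_S$ replace each coordinate of a vector in $R^n$ by its cell average. Let $P_S$ be the projection onto the span of $\{\boldsymbol x_k:k\in S\}$. Define

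$$\Gamma_S=\Pi_S(I_n-P_S),\qquad T_j(S)=\tfrac12\|\Gamma_S\boldsymbol x_j\|^2.$$

Start from $S=\emptyset$.

**(1)** Find the $j\notin S$ that maximizes $T_j(S)$.

**(2)** If

$$T_j(S)>\zeta_n:=\tfrac12\Big\{\sqrt D+\sqrt{2\log(n^2p)}\Big\}^2, \tag{2.3}$$

add $j$ to $S$ and return to (1). Otherwise output $\widehat{\mathcal M}=S$.

With Gram–Schmidt updates, one step costs $O(np)$ operations.

### 2.3 Critical assumptions and main theorems

The regularity Assumptions B, Z and CF are stated in Section 4.1. They cover the normal, logistic and Poisson models.

**Assumption X :**

(1) The $X_j$, $j\in\mathcal M$, are independent standard normal variables, independent of $Z$.

(2) For $j\notin\mathcal M$, $X_j=\gamma_j^T\boldsymbol X_{\mathcal M}+\xi_j$. Here $\xi_j$ is a centered normal variable with variance at most 1, independent of $(Y,\boldsymbol X_{\mathcal M},Z)$, and $\|\gamma_j\|_1\le1-c$. For each $\delta>0$, at most $p^{o(1)}$ indices have $\|\gamma_j\|_1>\delta$.

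The $\xi_j$ may depend on one another arbitrarily. By the *independent design* we mean the special case in which $\boldsymbol X\sim N(0,I_p)$ is independent of $Z$.

**Assumption UB :** We have $s<n$ and $\log n=o(\log p)$. The length of a screening list is at most $K_n$, where $\log K_n=o(\log p)$. The tuning parameters satisfy $L\le\sqrt n$, $H\to\infty$ and $D=o(\log p)$.

Thus $\zeta_n=(1+o(1))\log p$. The first two theorems identify the threshold for forward selection.

**Theorem 1.** *Suppose Assumptions X, UB, B, Z and CF hold. If $n\rho_F\ge(1+\epsilon)\log p$, then $\mathrm P(\widehat{\mathcal M}=\mathcal M)\to1$.*

**Theorem 2.** *Consider the independent design under Assumptions UB, B and CF(1).*

*(i) If $n\rho_F\le(1-\epsilon)\log p$, then for every forward procedure the probability that its first $K_n$ selections contain $\mathcal M$ tends to 0.*

*(ii) If $n\rho_I\le(1-\epsilon)\log p$ and the columns are presented in uniformly random order, then for every method the probability that its list contains $\mathcal M$ tends to 0.*

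Bounds of the form (ii) are known for constant coefficients (Jin, Kim and Rao (2011), Scarlett and Cevher (2017)). The question is when $\rho_F$ reaches $\rho_I$. The next assumption describes localized effects.

**Assumption LE :** The intercept $g_0$ is fixed and continuous, and

$$g_j(z)=\frac1{\sqrt{sw}}\,\phi_j\Big(\frac{z-t_j}{w}\Big),\qquad j\in\mathcal M, \tag{2.4}$$

where $sw/\log n\to\infty$ and $Lw\to\infty$.

The shapes $\phi_j$ are arbitrary nonrandom members of a fixed set $\mathcal K$. This set is compact in the supremum norm and consists of nonzero continuous functions on $R$ that vanish outside $[0,1]$.

The onsets $t_j$ are drawn independently from a fixed bounded density $\lambda$ with closed support $\mathcal T$, and are then held fixed. In the *nonperiodic case*, $\lambda$ is a density on $R$ with $\mathcal T\subset[0,1-w]$. In the *periodic case*, 0 and 1 are identified, $z-t_j$ is taken modulo 1, and continuity refers to the circle.

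The scaling in (2.4) keeps the variance of the predictor bounded. Where $\lambda$ is positive, of order $sw\to\infty$ covariates are active at once, so even a local exhaustive search takes superpolynomial time.

When all the shapes have the same norm $\beta$, put

$$\mathcal J_t(x)=\tfrac12f_Z(t)\,J\big(g_0(t),\lambda(t)\beta^2,\lambda(t)x\big),\qquad r_I(t)=\frac1{\int_0^{\beta^2}\mathcal J_t(x)\,dx},\qquad r_F(t)=\frac1{\beta^2\mathcal J_t(\beta^2)},$$

where $f_Z$ is the density of $Z$. The numbers $r_I(t)\le r_F(t)$ are the local versions of the two constants in (1.2).

**Theorem 3.** *Suppose Assumptions LE, UB, B and Z hold, $\lambda$ is continuous and $w\to0$. For almost every realization of the onsets, Assumption CF holds and so do the following statements.*

*(i) If $\lambda$ vanishes somewhere, as it always does in the nonperiodic case, then*

$$\rho_F/\rho_I\to1.$$

*Consequently, under Assumption X, the procedure of Section 2.2 recovers $\mathcal M$ with probability tending to 1 when $n\ge(1+\epsilon)\rho_I^{-1}\log p$. In the independent design, every method fails in the sense of Theorem 2(ii) when $n\le(1-\epsilon)\rho_I^{-1}\log p$.*

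*(ii) If $\|\phi_j\|=\beta$ for all $j$, then, whether or not $\lambda$ vanishes,*

$$\frac1{s\rho_I}\to\max_{t\in\mathcal T}r_I(t),\qquad \frac1{s\rho_F}\to\max\Big\{\max_{t\in\mathcal T}r_I(t),\ \min_{t\in\mathcal T}r_F(t)\Big\}. \tag{2.5}$$

Note the minimum in (2.5). Forward selection has to overcome the computational barrier at only one value of the index. Everywhere else the information bound suffices.

The last theorem treats wide effects. It also shows that the choice of score matters.

**Theorem 4.** *Consider the normal model with $Z$ uniform. Let Assumptions UB and LE hold in the nonperiodic case, with $w\in(0,1)$ fixed and $\lambda$ uniform on $[0,1-w]$. For almost every realization of the onsets, Assumption CF holds and*

$$\liminf\rho_F/\rho_I\ge1-w.$$

*Suppose further that $\|\phi_j\|=\beta$ for all $j$, $g_0=0$, the design is independent and $n/(s\log p)\to r\in(0,\infty)$. Then, with probability tending to 1:*

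*(i) the procedure of Section 2.2 recovers $\mathcal M$ if $r>2/[(1-w)\log\{1+\beta^2/(1-w)\}]$;*

*(ii) both procedures of Honda and Lin (2020), with any spline dimension $o(\log p)$, select an irrelevant covariate first if $r<2(1+\beta^{-2})$.*

## 3. Numerical illustrations

The numbers below are values of the limiting formulas, not simulation results.

Table 1: Sample sizes in the normal model, in units of $s\log p$.

| $\beta^2$ | 1 | 10 | 100 | 10000 |
|---|---|---|---|---|
| Necessary for forward selection, constant coefficients | 4.00 | 2.20 | 2.02 | 2.00 |
| Sufficient for forward selection, $w=0.5$ | 3.64 | 1.31 | 0.75 | 0.40 |
| Sufficient for forward selection, $w=0.1$ | 2.97 | 0.89 | 0.47 | 0.24 |
| Necessary for any method, in all three models | 2.89 | 0.83 | 0.43 | 0.22 |

The three models have the same design, the same sparsity and the same norm for every coefficient function.

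In the logistic model with constant coefficients and $g_0=0$, we have $I(\mathcal M)\to\log2$ and $\beta^2J(0,\beta^2,\beta^2)\to2/\pi$ as $\beta\to\infty$. The two constants therefore tend to $1/\log2\approx1.44$ and $\pi$.

Now take localized effects of equal size on a periodic index with $\lambda\equiv1$. By (2.5), the gap vanishes exactly when $\max f_Z/\min f_Z$ is at least the ratio of the two constants. For strong logistic signals this ratio is about $\pi\log2\approx2.18$. One well-sampled range of the index then makes forward selection optimal.

## 4. Assumptions and proofs

### 4.1 Technical assumptions

**Assumption B :** The function $b$ is finite on $R$, and $0<b''(\theta)\le C_be^{C_b|\theta|}$.

**Assumption Z :** The density $f_Z$ is fixed, continuous and positive.

**Assumption CF :**

(1) $|g_0(z)|\le C_g$ and $V(z)\le C_g$ for all $z$.

(2) $\max_{j\in\mathcal M}\sup_z|g_j(z)|\to0$.

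(3) We have $\max_l\sup_{z\in\mathcal Z_l}\sum_{j\in\{0\}\cup\mathcal M}\{g_j(z)-g_j(z_l)\}^2\to0$. Moreover, uniformly in $j\in\mathcal M$,

$$L^{-1}\sum_{l}\sup_{z\in\mathcal Z_l}\{g_j(z)-g_j(z_l)\}^2=o(\|g_j\|^2).$$

### 4.2 Technical lemmas

Lemmas 1 and 2 concern the experiment (2.1) under Assumption B. They hold uniformly on $\Theta=\{(a,V,v):|a|\le C_g,\ 0\le v\le V\le C_g\}$.

**Lemma 1.** *(i) Every moment of $e$ is bounded. The functions $J$ and $\chi(a,V)=\mathrm E(e\arctan Y)$ are continuous and positive, and $J$ is nonincreasing in $v$.*

*(ii) Let $U=\chi(a,V)(m-a)$. For each $\delta>0$ there is a finite set $\mathcal H$ of compactly supported Lipschitz functions on $R^2$ such that, throughout $\Theta$,*

$$\max_{h\in\mathcal H}\mathrm E\{2h(Y,U)e-h(Y,U)^2\}\ge J(a,V,v)-\delta.$$

Lemma 1(i) and Assumptions CF(1)(2) give, uniformly in $j\in A\subset\mathcal M$,

$$\Delta_j(A)=\tfrac12(1+o(1))\,\mathrm E\{g_j(Z)^2J_Z(v_A(Z))\}. \tag{4.1}$$

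Write $f_v(y|x)=\mathrm Ef(y|x+\sqrt vN_2)$. Represent $\sqrt vN_2$ in (2.1) as $W_v$, where $W$ is a Brownian motion, and put

$$\Lambda_t=f_{v-t}(Y|m+W_t)/f_v(Y|m),\qquad0\le t\le v.$$

**Lemma 2.** *Let $\iota=\frac12\int_{v-t}^vJ(a,V,u)\,du$. Then $\mathrm E\log\Lambda_t=\iota$, and*

$$\mathrm E\Lambda_t^\delta\le1+\delta(1+C\delta)\iota\qquad\text{for }0<\delta\le1/32.$$

For $j\in\mathcal M$, let $\mathcal F_j$ be the $\sigma$-field generated by $(Y_i,Z_i,\boldsymbol X_{i,\mathcal M\setminus\{j\}})$, $i\le n$. Put $\bar{\boldsymbol x}_j=\mathrm E(\boldsymbol x_j|\mathcal F_j)$.

**Lemma 3.** *Suppose Assumptions X(1), UB, B, Z and CF hold and $sL=o(n)$.*

*(i) If $u$ is $\mathcal F_j$-measurable and $\|u\|\le1$, then $\mathrm P\{u^T(\boldsymbol x_j-\bar{\boldsymbol x}_j)<-x\}\le e^{-x^2/2}$ for $x>0$.*

*(ii) Uniformly in $S\subset\mathcal M$ and $j\in\mathcal M\setminus S$,*

$$\|\Gamma_S\bar{\boldsymbol x}_j\|^2\ge(2-o_p(1))\,n\Delta_j(\mathcal M\setminus S).$$

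**Lemma 4.** *Suppose Assumptions LE and UB hold, and let $B\subset\mathcal M$ be nonrandom. Almost surely, uniformly in $z$ and $x$,*

$$\sum_{j\in B}g_j(z)^2\,1\{z-t_j\le wx\}=\frac1s\sum_{j\in B}\int_{-\infty}^x\phi_j(u)^2\lambda(z-wu)\,du+o(1).$$

*Also, every interval of length $w$ contains $O(sw)$ onsets, and any fixed interval $T$ contains $|B|\int_T\lambda+o(s)$ onsets from $B$.*

### 4.3 Proofs of Theorems 1–4

**Proof of Theorem 1.** We condition on the priority order. Since $\log p\le n\rho_F\le nI(\mathcal M)/s\le Cn/s$ and $L=o(\log p)$, we have $sL=o(n)$. Thus Lemma 3 applies.

Run the procedure with candidates restricted to $\mathcal M$ and without stopping. This gives sets $\emptyset=S_0\subset\dots\subset S_s=\mathcal M$. Let $S_k^{(j)}$ be the corresponding sets when $j$ is also removed from the candidates. They are $\mathcal F_j$-measurable, and $S_k=S_k^{(j)}$ as long as $j\notin S_k$.

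For $\Gamma=\Gamma_{S_k^{(j)}}$, apply Lemma 3(i) with $u=\Gamma^T\Gamma\bar{\boldsymbol x}_j/\|\Gamma\bar{\boldsymbol x}_j\|$, taking $u=0$ if the denominator vanishes. A union bound over at most $n^2$ pairs shows that, with probability tending to 1,

$$\|\Gamma_{S_k}\boldsymbol x_j\|\ge\|\Gamma_{S_k}\bar{\boldsymbol x}_j\|-\sqrt{6\log n}\qquad\text{for all }k<s,\ j\in\mathcal M\setminus S_k.$$

Lemma 3(ii) and the definition of $\rho_F$ now give, with probability tending to 1,

$$R_k:=\max_{j\in\mathcal M\setminus S_k}\|\Gamma_{S_k}\boldsymbol x_j\|\ge\sqrt{(2+\epsilon)\log p}>\sqrt{2\zeta_n}\qquad\text{for all }k<s. \tag{4.2}$$

Set $R_s=0$. Since $\Gamma_S\boldsymbol x_l=0$ for $l\in S$, every $j\notin\mathcal M$ satisfies

$$\|\Gamma_{S_k}\boldsymbol x_j\|\le\|\gamma_j\|_1R_k+\|\Gamma_{S_k}\boldsymbol\xi_j\|, \tag{4.3}$$

where $\boldsymbol\xi_j$ is the column of values of $\xi_j$. The matrix $\Gamma_{S_k}$ is independent of $\boldsymbol\xi_j$, has norm at most 1 and has rank at most $D$. Gaussian concentration gives

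$$\mathrm P\{\|\Gamma_{S_k}\boldsymbol\xi_j\|>\sqrt D+\sqrt{2x}\}\le e^{-x}.$$

Fix $\delta>0$ with $(1-\delta)\sqrt{2+\epsilon}>\sqrt2$. With probability tending to 1, the last term in (4.3) is at most $\sqrt{2\zeta_n}$ for all $j$ and $k$. It is also $o(\sqrt{\log p})$ for the $p^{o(1)}$ indices with $\|\gamma_j\|_1>\delta$.

By (4.2), the right side of (4.3) is then less than $R_k$ for every $k<s$, and at most $\sqrt{2\zeta_n}$ for $k=s$. The unrestricted procedure therefore follows $S_0,\dots,S_s$ and stops there. ∎

**Proof of Theorem 2.** Suppose that $\Lambda=d\mathrm P/d\mathrm P_0$ is a product of $n$ independent factors. Suppose also that, given $Z_i$, each factor has the form in Lemma 2. Let $\bar\iota$ be the mean of $\iota$ over $Z$. For any event $E$, Hölder's inequality gives

$$\mathrm P(E)\le(\mathrm E\Lambda^\delta)^{1/(1+\delta)}\mathrm P_0(E)^{\delta/(1+\delta)}\le\big\{e^{(1+C\delta)n\bar\iota}\,\mathrm P_0(E)\big\}^{\delta/(1+\delta)}. \tag{4.4}$$

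Fix $\delta$ so small that $(1+C\delta)(1-\epsilon)\le1-\epsilon/2$.

(i) Let $A$ attain the minimum defining $\rho_F$. For $j\in A$, delete the columns in $A\setminus\{j\}$, and let $E_j$ be the event that the procedure then selects $j$ within $K_n$ steps. If the original procedure reaches $A$ within $K_n$ steps, then $E_j$ occurs for the first member $j$ that it selects.

On the reduced data, let $\mathrm P_0$ be the law under which $\boldsymbol x_j$ is replaced by an independent normal column. This column is exchangeable with the irrelevant ones, so $\mathrm P_0(E_j)\le K_n/(p-s)$.

The factors of the likelihood ratio are those of Lemma 2 with $v=v_A(Z_i)$ and $t=g_j(Z_i)^2$. Hence $\bar\iota=\Delta_j(A)\le\rho_F$. By (4.4), $\sum_{j\in A}\mathrm P(E_j)\le sp^{-c}\to0$.

(ii) Let $A$ attain the minimum defining $\rho_I$, and let $\mathrm P_0$ replace all the columns in $A$ by independent ones. Under $\mathrm P_0$, given the presented data and the positions of $\mathcal M\setminus A$, the positions of $A$ are uniform among those remaining. A list therefore contains $A$ with $\mathrm P_0$-probability at most $\{K_n/(p-s)\}^{|A|}$.

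Now $t=v=v_A(Z_i)$, so $\bar\iota=I(A)=|A|\rho_I$. The bound (4.4) is at most $p^{-c|A|}\to0$. ∎

**Proof of Theorem 3.** Fix a realization for which Lemma 4 holds for the countably many sequences of sets, and the intervals with rational endpoints, used below.

Lemma 4 bounds $V$, and $|g_j|\le C(sw)^{-1/2}\to0$. By equicontinuity of $\mathcal K$ and $Lw\to\infty$, each $g_j$ oscillates by $o((sw)^{-1/2})$ within a bin. Each support meets $O(Lw)$ bins, and each bin meets $O(sw)$ supports. Since $\|g_j\|^2=\|\phi_j\|^2/s$, Assumption CF follows. Lemma 1(i) also gives $c\le s\rho_I\le C$.

Fix a rational $\delta>0$ and partition $\mathcal K$ into $Q$ sets of diameter at most $\delta$. This divides $\mathcal M$ into classes $\mathcal M_1,\dots,\mathcal M_Q$. By the Arzelà–Ascoli theorem, it suffices to argue along a subsequence on which

$$|\mathcal M_q|/s\to\omega_q,\qquad s^{-1}\sum_{j\in\mathcal M_q}\phi_j^2\to k_q\ \text{ uniformly}.$$

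Then

$$\sup_x|k_q(x)-\omega_q\phi_j(x)^2|\le C\delta\omega_q\qquad\text{for }j\in\mathcal M_q. \tag{4.5}$$

In this proof $C$ does not depend on $\delta$, and all $o(1)$ terms are uniform in $A$.

Call class $q$ *large* if $\omega_q>0$. Put $G_q(x)=\int_{-\infty}^xk_q$ and $\sigma=\sum_qG_q(1)$. Lemma 4 gives

$$\sum_{j\in\mathcal M_q}g_j(z)^2\,1\{z-t_j\le wx\}=\lambda(z)G_q(x)+o(1). \tag{4.6}$$

In particular, $V(z)=\lambda(z)\sigma+o(1)$, and the classes that are not large contribute $o(1)$ to it.

Define $\mathcal J_t$ as in Section 2.3, with $\sigma$ in place of $\beta^2$. We use two consequences of (4.1) and of the monotonicity and uniform continuity of $J$. Let $j\in A$.

First, suppose that $|t_j-t|\le Qw$ and that $v_A\le\lambda(t)u+o(1)$ on the support of $g_j$, for some function $u$ with $0\le u\le\sigma$. Then

$$s\Delta_j(A)\ge\frac1w\int\phi_j\Big(\frac{z-t_j}w\Big)^2\mathcal J_t(u(z))\,dz-o(1). \tag{4.7}$$

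Second, if $v_A=o(1)$ on the support of $g_j$, then

$$s\Delta_j(A)=sI(\{j\})+o(1)\ge s\rho_I-o(1). \tag{4.8}$$

For a nonempty set $\mathcal Q$ of large classes, let $\omega(\mathcal Q)=\sum_{q\in\mathcal Q}\omega_q$ and $\sigma(\mathcal Q)=\sum_{q\in\mathcal Q}G_q(1)$. Put

$$\kappa=\min_{t\in\mathcal T}\ \min_{\mathcal Q}\ \frac1{\omega(\mathcal Q)}\int_0^{\sigma(\mathcal Q)}\mathcal J_t(x)\,dx.$$

*Step 1) We show that $s\rho_I\le\kappa+o(1)$.*

Take an interval $T$ with $\int_T\lambda>0$. Let $A$ consist of those members of the classes in $\mathcal Q$ whose onsets lie in $T$. Then $|A|/s\to\omega(\mathcal Q)\int_T\lambda$. Away from the endpoints of $T$, the function $v_A$ converges boundedly to $\lambda\,\sigma(\mathcal Q)1_T$. Hence

$$I(A)\to\int_T\lambda(t)\int_0^{\sigma(\mathcal Q)}\mathcal J_t(x)\,dx\,dt.$$

Use $\rho_I\le I(A)/|A|$, choose a minimizing pair $(t,\mathcal Q)$, and shrink $T$ to $t$.

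*Step 2) We find a covariate with a large gain.*

Let $A$ be nonempty. In the periodic case, assume for now that some point $t_0$ has no onset of $A$ within distance $w$, and cut the circle at $t_0$. In either case the supports of the members of $A$ then lie on a line. We claim that

$$\max_{j\in A}s\Delta_j(A)\ge s\rho_I-C\delta-o(1). \tag{4.9}$$

If $A$ meets no large class, (4.8) proves the claim. Otherwise, for each large class $q$ that meets $A$, let $j_q$ be its member in $A$ with the earliest onset, and write $\tau_q=t_{j_q}$.

Sort the $\tau_q$. Let $\mathcal Q$ consist of the classes that precede the first gap longer than $w$, or of all these classes if there is no such gap. Let $t$ and $t'$ be the smallest and largest $\tau_q$ for $q\in\mathcal Q$. Then $t\in\mathcal T$ and $t'-t\le Qw$.

On $[t,t'+w]$, large classes outside $\mathcal Q$ contribute nothing to $v_A$. For $q\in\mathcal Q$, all members of $A\cap\mathcal M_q$ have onsets at least $\tau_q$. Therefore (4.6) gives, on this interval,

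$$v_A(z)\le\lambda(t)u(z)+o(1),\qquad u(z)=\sum_{q\in\mathcal Q}G_q\Big(\frac{z-\tau_q}w\Big).$$

The function $u$ increases from $u(t)=0$ to $u(t'+w)=\sigma(\mathcal Q)$, and

$$u'(z)=\frac1w\sum_{q\in\mathcal Q}k_q\Big(\frac{z-\tau_q}w\Big).$$

Apply (4.7) to each $j_q$, multiply by $\omega_q$, sum over $q$ and use (4.5). We obtain

$$\begin{aligned}\frac1{\omega(\mathcal Q)}\sum_{q\in\mathcal Q}\omega_q\,s\Delta_{j_q}(A)&\ge\frac1{\omega(\mathcal Q)}\int_t^{t'+w}u'(z)\,\mathcal J_t(u(z))\,dz-C\delta-o(1)\\&=\frac1{\omega(\mathcal Q)}\int_0^{\sigma(\mathcal Q)}\mathcal J_t(x)\,dx-C\delta-o(1).\end{aligned}\tag{4.10}$$

The left side is a weighted average of scaled gains, and the right side is at least $\kappa-C\delta-o(1)$. Step 1 now gives (4.9).

*Step 3) We prove (i) and (ii).*

(i) In the nonperiodic case, (4.9) holds for every $A$. In the periodic case, let $t_0$ be a zero of $\lambda$. If some $j\in A$ has its onset within $w$ of $t_0$, then $V=o(1)$ on its support and (4.8) applies. Otherwise Step 2 applies.

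Thus $s\rho_F\ge s\rho_I-C\delta-o(1)$. Since $\delta$ is arbitrary, $\rho_F\le\rho_I$ and $s\rho_I\ge c$, we obtain $\rho_F/\rho_I\to1$. The remaining assertions follow from Theorems 1 and 2.

(ii) Here $\sigma(\mathcal Q)=\beta^2\omega(\mathcal Q)$. Since $\mathcal J_t$ is nonincreasing, $\kappa=1/\max_{\mathcal T}r_I$. Monotonicity also gives

$$\int_0^{v_A(z)}J_z(v)\,dv\ge\sum_{j\in A}g_j(z)^2\int_0^1J_z(xV(z))\,dx.$$

Taking expectations, $sI(A)\ge\sum_{j\in A}\{1/r_I(t_j)-o(1)\}$. Together with Step 1, this proves the first limit in (2.5).

In the nonperiodic case, $r_F=r_I$ at the endpoints of $\mathcal T$, where $\lambda=0$. The second limit then follows from (i).

In the periodic case, (4.1) gives $s\Delta_j(\mathcal M)=1/r_F(t_j)+o(1)$ uniformly in $j$. Taking $A=\mathcal M$ in (2.2) and using $\rho_F\le\rho_I$, we get

$$s\rho_F\le\min\{\kappa,\ 1/\min\nolimits_{\mathcal T}r_F\}+o(1).$$

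For the reverse inequality, let $t_0$ minimize $r_F$ over $\mathcal T$. If some $j\in A$ has its onset within $w$ of $t_0$, then $s\Delta_j(A)\ge s\Delta_j(\mathcal M)=1/r_F(t_0)+o(1)$. Otherwise (4.9) applies. Letting $\delta\to0$ completes the proof. ∎

**Proof of Theorem 4.** Assumption CF is verified as above, and we use the same classes. Lemma 4 gives (4.6) with "$\le$" in place of equality and $1/(1-w)$ in place of $\lambda(z)$.

Neither $f_Z$ nor $J_z(v)=1/(1+v)$ depends on $z$. Hence (4.7) and (4.10) hold for fixed $w$, with $\lambda(t)$ replaced by $1/(1-w)$ and

$$\mathcal J_t(x)=\frac1{2\{1+x/(1-w)\}}.$$

For every $A$ that meets a large class, there is therefore a set $\mathcal Q$ such that

$$\max_{j\in A}s\Delta_j(A)\ge\frac{1-w}{2\omega(\mathcal Q)}\log\Big\{1+\frac{\sigma(\mathcal Q)}{1-w}\Big\}-C\delta-o(1). \tag{4.11}$$

The other sets $A$ are covered by (4.8). Jensen's inequality, applied to the union of the classes in $\mathcal Q$, gives

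$$s\rho_I\le\frac{\log\{1+\sigma(\mathcal Q)\}}{2\omega(\mathcal Q)}+o(1).$$

Comparing the two bounds proves $\liminf\rho_F/\rho_I\ge1-w$.

(i) For equal norms, the main term in (4.11) is smallest when $\omega(\mathcal Q)=1$. In the case covered by (4.8), the scaled gain is $\beta^2/2+o(1)$, which is larger still. Now apply Theorem 1.

(ii) Let $\boldsymbol y$ be the response vector and $\boldsymbol r$ its residual after fitting the spline intercept. Let $P^{(j)}$ project onto the spline columns of the intercept and of covariate $j$. Constants are splines. For either procedure, twice the first-step gain of $j$ in total log-likelihood therefore lies between

$$(\boldsymbol r^T\boldsymbol x_j)^2/\|\boldsymbol x_j\|^2\qquad\text{and}\qquad\|P^{(j)}\boldsymbol y\|^2.$$

We have $\|\boldsymbol r\|^2/n\to1+\beta^2$ in probability. Since $\log p=o(n)$, also $\|\boldsymbol x_j\|^2/n\to1$ uniformly in $j$. The irrelevant columns are independent of $\boldsymbol r$, so the largest lower bound among them is $\{2(1+\beta^2)+o_p(1)\}\log p$.

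For $j\in\mathcal M$, given $\boldsymbol x_j$ and the index values, the variables $Y_i-g_j(Z_i)X_{ij}$ are independent centered normals with bounded variances. The rank of $P^{(j)}$ and $\log s$ are both $o(\log p)$. Gaussian concentration and Bernstein's inequality give, uniformly in $j\in\mathcal M$,

$$\|P^{(j)}\boldsymbol y\|\le\Big\{\sum_ig_j(Z_i)^2X_{ij}^2\Big\}^{1/2}+o_p(\sqrt{\log p})=\{(r\beta^2+o_p(1))\log p\}^{1/2}.$$

If $r\beta^2<2(1+\beta^2)$, an irrelevant covariate has the largest gain. ∎

## 5. Conclusions

For independent normal covariates and individually small effects, forward screening in a GVCM has the sharp threshold $n=\rho_F^{-1}\log p$. For localized effects with random onsets, this is also the threshold for all methods, provided that selection can start somewhere. Taking one covariate at a time then costs nothing to first order.

The relevant covariates are assumed to be independent and normal, which is more restrictive than the design conditions of Honda and Lin (2020). We also require $\log n=o(\log p)$, and we have not studied finite-sample performance. Theorem 2(i) concerns forward procedures only, and is not a hardness theorem for all polynomial-time methods. Correlated relevant covariates and polynomial growth of $p$ remain open.

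## Supplementary Material

### S1 Proofs of Lemmas 1–4

**Proof of Lemma 1.** (i) For $|t|\le1$, Assumption B gives

$$\log\mathrm E\{\exp(te)|\eta\}=b(\eta+t)-b(\eta)-tb'(\eta)\le Ct^2\exp(C_b|\eta|).$$

Taking $t=\pm\exp(-C_b|\eta|/2)$ bounds each conditional moment of $e$ by an exponential function of $|\eta|$. Hence all moments of $e$ are bounded.

Let $h$ be bounded and continuous. The integrals of $h(y,u)\{y-b'(\eta)\}$ and $h(y,u)^2$ against $f(y|\eta)\nu(dy)$ are continuous in $(u,\eta)$ and grow at most exponentially in $|\eta|$. By dominated convergence, $\chi$ is continuous, and so are the expectations in (ii).

Since $b''>0$, we have $\chi=\mathrm E\,\mathrm{Cov}(Y,\arctan Y|\eta)>0$. The Cauchy–Schwarz inequality then gives $J\ge(2\chi/\pi)^2$.

With $\mathrm E_2$ denoting integration over $N_2$,

$$J=\mathrm E\int\frac{(\mathrm E_2[\{y-b'(\eta)\}f(y|\eta)])^2}{\mathrm E_2f(y|\eta)}\,\nu(dy).$$

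The integrand is continuous in $(a,V,v)$, because $b'$ and the log-concave function $f(y|\cdot)$ grow at most exponentially. It is dominated by $\mathrm E_2[\{y-b'(\eta)\}^2f(y|\eta)]$. This bound is continuous, and so is its total integral $\mathrm Eb''(\eta)$. The generalized dominated convergence theorem shows that $J$ is continuous.

For $v'<v$, realize the two experiments as a Markov chain $m\to m'\to(\eta,Y)$. Then $\mathrm E(e|Y,m)=\mathrm E\{\mathrm E(e|Y,m')|Y,m\}$, and Jensen's inequality gives monotonicity.

(ii) Since $\chi>0$, the pairs $(Y,U)$ and $(Y,m)$ generate the same $\sigma$-field. Compactly supported Lipschitz functions are dense in $L_2$, so the supremum over all such $h$ equals $J$ at each point of $\Theta$. Continuity and compactness give a finite set $\mathcal H$. ∎

**Proof of Lemma 2.** Let $\mathrm P_0$ make $W$ independent of $(Y,m)$ without changing either marginal law. Under $\mathrm P_0$, the process $\Lambda_t$ is the density martingale of $\mathrm P$. Since $f_v$ solves the heat equation,

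$$d\Lambda_t=\Lambda_tr_t\,dW_t,\qquad r_t=\partial_x\log f_{v-t}(Y|x)\big|_{x=m+W_t}=\mathrm E(e|Y,m+W_t).$$

Thus $\mathrm Er_t^2=J(a,V,v-t)$ and $\mathrm Er_t^4\le C$. By Girsanov's theorem, $\log\Lambda_t-\frac12\int_0^tr_u^2du$ is a centered $\mathrm P$-martingale. This proves the first assertion.

Let $\varphi$ be the standard normal density. We have

$$\Lambda_v^{-1}=\int\frac{f(Y|\eta+\sqrt vx)}{f(Y|\eta)}\,\varphi(N_2+x)\,dx.$$

For $|x|\le x_0:=\{1+|e|+\exp(C_b|\eta|)\}^{-1}$, the ratio in the integrand is at least $c$, and $\varphi(N_2+x)\ge c\exp(-N_2^2)$. Hence $\Lambda_v\le C\exp(N_2^2)/x_0$, and $\mathrm E\Lambda_v^{1/8}\le C$.

The submartingale property gives $\mathrm E\Lambda_t^{1/8}=\mathrm E_0\Lambda_t^{9/8}\le C$ for $t\le v$. Also $\mathrm E\Lambda_t^{-1}=1$. Therefore $\mathrm E\exp(|\log\Lambda_t|/8)\le C$, which implies $\mathrm E(\Lambda_t^\delta-1)^2\le C\delta^2$ for $\delta\le1/32$.

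Apply Itô's formula to $\Lambda_t^{1+\delta}$ under $\mathrm P_0$. Localization, Fatou's lemma and the Cauchy–Schwarz inequality give

$$\mathrm E\Lambda_t^\delta\le1+\frac{\delta(1+\delta)}2\int_0^t\mathrm E(\Lambda_u^\delta r_u^2)\,du\le1+\frac{\delta(1+\delta)}2\int_0^t\{J(a,V,v-u)+C\delta\}\,du.$$

The second assertion follows because $J$ is bounded away from zero. ∎

**Proof of Lemma 3.** (i) Given $\mathcal F_j$, the $X_{ij}$ are independent. Each has density proportional to $\varphi(x)f(Y_i|\eta_i'+g_j(Z_i)x)$, where $\eta_i'$ is the rest of the predictor.

This density and all its exponential tilts have the form $\exp(-\psi)$ with $\psi''\ge1$. Any such density has variance at most 1 (Brascamp and Lieb (1976)). The centered cumulant generating function is therefore at most $t^2/2$, and Chernoff's bound proves (i).

(ii) Put $e_i=Y_i-b'(\eta_i)$ and $e_{ij}=\mathrm E(e_i|\mathcal F_j)$. Integrating the derivative of the conditional density gives

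$$\mathrm E(X_{ij}|\mathcal F_j)=g_j(Z_i)e_{ij}. \tag{S1.1}$$

In particular, $\mathrm E(X_j\arctan Y|Z=z)=\chi_zg_j(z)$, where $\chi_z=\chi(g_0(z),V(z))$.

The bin counts satisfy $n_l=(1+o_p(1))\,n\mathrm P(Z\in\mathcal Z_l)$ uniformly in $l$. We condition on the bin memberships and may assume that $n_l\ge cn/L$. Then $n_l\ge c\sqrt n$ and $s+\log n=o(n_l)$.

Write $\widehat{\mathrm E}_l$ for the average over bin $l$, $\mathrm E_l$ for the corresponding expectation, and $e_{(j)}$ for a generic $e_{ij}$. The following hold with probability tending to 1, uniformly in $j$ and $l$.

(a) $\widehat{\mathrm E}_le_{(j)}^4\le C$. Indeed, all moments of $e_{(j)}$ are bounded, so Rosenthal's inequality makes each failure probability smaller than any fixed power of $1/n$.

(b) The eigenvalues of $\widehat{\mathrm E}_l\boldsymbol X_{\mathcal M}\boldsymbol X_{\mathcal M}^T$ lie in $[1/2,2]$, and $\sum_{k\in\mathcal M}\{\widehat\alpha_{kl}-\chi_{z_l}g_k(z_l)\}^2=o(1)$. Both follow from Bernstein's inequality on a net of the unit sphere of size $\exp(Cs)$. The second also uses Assumption CF(3).

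(c) Take a nonrandom family of at most $C\exp(Cs)$ uniformly sub-Gaussian functions $h$ of $(Y,\boldsymbol X_{\mathcal M\setminus\{j\}})$, possibly depending on $j$ and $l$. Uniformly over this family,

$$\widehat{\mathrm E}_lh^2=\mathrm E_lh^2+o(1),\qquad\widehat{\mathrm E}_l(he_{(j)})=\mathrm E_l(he)+o(1).$$

The first relation follows from Bernstein's inequality. For the second, note that $\mathrm E_l(he_{(j)})=\mathrm E_l(he)$. Truncating $e_{(j)}$ at a level $R$ changes both sides by $O(1/R)$, by (a) and the Cauchy–Schwarz inequality. Apply Bernstein's inequality to the truncated products, and then let $R\to\infty$.

Fix $\delta>0$ and take $\mathcal H$ from Lemma 1. For $S\subset\mathcal M\setminus\{j\}$, put

$$A=\mathcal M\setminus S,\qquad U_{Sl}=\chi_{z_l}\sum_{k\in S}g_k(z_l)X_k.$$

By (b), $\widehat{\mathrm E}_l(\widehat U_S-U_{Sl})^2=o(1)$ uniformly in $S$. Choose the $h\in\mathcal H$ that serves the parameter $(g_0(z_l),V(z_l),v_A(z_l))$. Since $H\to\infty$, the function $h(Y,\widehat U_S)$ is uniformly within $o(1)$ of a function that is constant on cells.

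For any $x$, and any $y$ in the range of $\Pi_S$, we have $\|\Pi_Sx\|^2\ge2y^Tx-\|y\|^2$. Let $\boldsymbol e_{jl}$ be the vector $(e_{ij})$ restricted to bin $l$. Using (a) and (c), we obtain

$$n_l^{-1}\|\Pi_S\boldsymbol e_{jl}\|^2\ge\mathrm E_l\{2h(Y,U_{Sl})e-h(Y,U_{Sl})^2\}-o(1)\ge J_{z_l}(v_A(z_l))-\delta-o(1). \tag{S1.2}$$

The last step uses Assumption CF(3). Given $Z=z\in\mathcal Z_l$, the variable $U_{Sl}$ is within $o(1)$ in $L_2$ of $\chi_z\sum_{k\in S}g_k(z)X_k$, and the parameters at $z$ and $z_l$ differ by $o(1)$. Since $\delta$ is arbitrary, it can be absorbed into the $o(1)$ term.

Next apply (c) to $h=u^T\boldsymbol X_{\mathcal M\setminus\{j\}}$, with $u$ in a $1/2$-net of the unit sphere. Here $\mathrm E_l(he)=0$. Together with (b), this shows that the projection of $\boldsymbol e_{jl}$ onto the columns of $\mathcal M\setminus\{j\}$, restricted to bin $l$, has squared norm $o(n_l)$.

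Put $\check{\boldsymbol x}_j=\sum_lg_j(z_l)\boldsymbol e_{jl}$. The range of $P_S$ lies in the direct sum of these restricted column spaces, so

$$\|P_S\check{\boldsymbol x}_j\|^2=o(n\|g_j\|^2).$$

By (S1.1), (a) and Assumption CF(3),

$$\|\bar{\boldsymbol x}_j-\check{\boldsymbol x}_j\|^2=o(n\|g_j\|^2).$$

Finally, (S1.2), Assumption CF(3) and (4.1) give

$$\|\Pi_S\check{\boldsymbol x}_j\|^2\ge\sum_ln_lg_j(z_l)^2\{J_{z_l}(v_A(z_l))-o(1)\}=(2+o(1))\,n\Delta_j(A).$$

Since $\Delta_j(A)\ge c\|g_j\|^2$, the last three displays prove (ii). ∎

**Proof of Lemma 4.** The main term on the right of the asserted formula is the expectation of the left side. The summands on the left are independent and at most $C/(sw)$, and their variances sum to at most $C/(sw)$.

Fix $\delta>0$. By Bernstein's inequality, a deviation of size $\delta$ at a given pair $(z,x)$ has probability at most $2\exp(-c_\delta sw)$. Similarly, a given interval of length $\delta w$ contains more than $C\delta sw$ onsets with probability at most $\exp(-c_\delta sw)$.

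It suffices to consider $x\in[0,1]$. Restrict $z$ and $z-wx$ to a grid of mesh $\delta w$. Since $w\ge1/n$ eventually, there are only polynomially many grid pairs. Since $sw/\log n\to\infty$, the failure probabilities are summable.

Moving a pair to the nearest grid pair changes the sum and its expectation by at most $C\{\delta+\varpi(\delta)\}$, where $\varpi$ is a common modulus of continuity for $\mathcal K$. Letting $\delta\to0$ proves the formula. The same counts give the $O(sw)$ bound. The last assertion follows from Hoeffding's inequality and the Borel–Cantelli lemma. ∎
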